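# Anderson Acceleration at Nonisolated Solutions of Nonsmooth Problems: Local Convergence and the Threshold √3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bai, Wang and Wang proved local R-linear convergence of Anderson acceleration for nonsmooth optimization algorithms that identify an active manifold. They assume that the iteration mapping is a contraction, which forces the solution to be isolated. We replace this assumption by a local error bound together with a contraction factor $\gamma<1$ transversal to the solution set. For convex problems, both follow from quadratic growth. In this setting the iterates can drift along the solution set while the residuals decrease. For a locally affine solution set and any memory, we prove R-linear convergence of the iterates whenever $\gamma<\sqrt3/2$. The proof uses a conditioning bound that is automatic for memory one and can otherwise be enforced by discarding old iterates. The constant cannot be increased: for every $\gamma\in(\sqrt3/2,1)$, Anderson-accelerated Douglas–Rachford splitting with memory one is locally unstable on some convex problem in $\mathbb R^3$. We also treat curved solution sets, and we show that a long enough memory or a step-length condition removes the threshold. The last result contains the convergence theorem of Li, Bai, Wang and Wang.

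## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}F(x),$$
where $F$ is closed and possibly nonsmooth. The proximal point algorithm (PPA), the proximal gradient algorithm (PGA) and Douglas–Rachford splitting (DRS) solve it by iterating a mapping $H$ toward the set
$$S=\{x:H(x)=x\}.$$
Anderson acceleration [1, 19] replaces this iteration by an affine combination of recent values of $H$, with weights that minimize the combined residual.

Toth and Kelley [18] proved local R-linear convergence of the method for smooth contractions, assuming bounded weights. Chen and Kelley [5] reduced the smoothness requirement to $\mathcal C^1$. Li, Bai, Wang and Wang [15] showed that identification of an active manifold makes $H$ smooth near a nondegenerate critical point, and so carried this theory over to nonsmooth optimization. Their main theorem retains the contraction hypothesis. It therefore does not apply when the solution is not isolated, as can happen for a Lasso with dependent active columns or a dual support vector machine with repeated samples.

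The strongest recent results also concern contractions. These include the improved convergence factors of Garner, Lerman and Zhang [11] and Lerman and Zhang [13], and the sharp Lipschitz threshold of Quartz, Liu and De Sterck [17] for global convergence with memory one. Pollock and Rebholz [16] allow noncontractive mappings, but assume that differences of residuals control differences of iterates. That property fails along a continuum of fixed points.

For nonexpansive mappings, the available results use safeguards. Fu, Zhang and Boyd [10] and Bian and Li [3] prove convergence statements without a rate. Jia, Shehu and Yao [12] obtain rates under growth conditions for a safeguarded accelerated PPA, and for the unsafeguarded method on linear problems. We know of no local convergence theorem for the unsafeguarded sliding-window method at nonisolated fixed points of a nonlinear mapping.

**Contributions.** Theorem 3.4 gives such a result, and Table 1 summarizes it. Its main ingredient is an inequality between consecutive least-squares problems (Lemma 3.1), which bounds the motion of the iterates using residual norms alone. Section 4 verifies the hypotheses for convex PPA, PGA and DRS under quadratic growth. Section 5 proves that $\sqrt3/2$ cannot be increased.

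| Result | Fixed-point set | Hypothesis on the run | Admissible $\gamma$ |
|---|---|---|---|
| [5, 15, 18] | one point | bounded weights | $\gamma<1$ |
| Theorem 3.4(i) | flat | (C1); none if $m=1$ | $\gamma<\sqrt3/2$, sharp at $m=1$ |
| Theorem 3.4(ii) | flat or curved | (C1); none if $m=1$ | $\gamma<0.784\ldots$ |
| Theorem 3.4(iii) | flat or curved | (C1), long memory | $\gamma<1$ |
| Theorem 3.4(iv) | flat or curved | (C2), implied by the hypotheses of [15] | $\gamma<1$ |

*Table 1. Local R-linear convergence of the iterates with memory $m$.*

## 2 Notation and preliminaries

All norms are Euclidean unless stated otherwise. For a sequence $(v^j)$ we write $\Delta v^j=v^{j+1}-v^j$. The residual mapping is $r(x)=H(x)-x$. Active manifolds are understood in the sense of partial smoothness [14], as in [15].

### 2.1 Anderson acceleration

**Algorithm 1.** Given $x^0$ and $m\ge1$, set $m_0=0$. For $k=0,1,\dots$:

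1. Set $r^k=r(x^k)$ and $W_k=\{k-m_k,\dots,k\}$. Stop if $r^k=0$.
2. Choose $\alpha^k$ minimizing $\|\sum_{i\in W_k}\alpha_ir^i\|$ subject to $\sum_{i\in W_k}\alpha_i=1$.
3. Set $y^k=\sum_{i\in W_k}\alpha_i^kr^i$ and $x^{k+1}=\sum_{i\in W_k}\alpha_i^kH(x^i)$.
4. Choose an integer $m_{k+1}$ with $0\le m_{k+1}\le\min(m,m_k+1)$.

The choice $m_k=\min(m,k)$, which we call *full windows*, is the method analyzed in [15]. Step 4 also covers implementations that discard old iterates. A run that stops is continued as a constant sequence.

Let $V_k=\operatorname{span}\{r^i-r^j:i,j\in W_k\}$. Optimality in Step 2 gives
$$y^k\perp V_k,\qquad \|r^k\|^2=\|y^k\|^2+\|r^k-y^k\|^2. \tag{2.1}$$
For $j\in W_k$ put $\theta_j^k=\sum_{i\in W_k,\,i\le j}\alpha_i^k$, so that $\theta^k_k=1$. Summation by parts gives, for any sequence $(v^j)$,
$$\sum_{j\in W_k}\theta_j^k\Delta v^j=v^{k+1}-\sum_{i\in W_k}\alpha_i^kv^i,\qquad\text{and in particular}\qquad \sum_{j\in W_k}\theta_j^k\Delta x^j=y^k. \tag{2.2}$$

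We use one of the following two conditions, for a fixed $M>0$ and all $k$:
$$\sum_{j\in W_k\setminus\{k\}}|\theta_j^k|\,\|\Delta r^j\|\le M\|r^k\|, \tag{C1}$$
$$\sum_{j\in W_k\setminus\{k\}}|\theta_j^k|\,\|\Delta x^j\|\le M\max_{i\in W_k}\|r^i\|. \tag{C2}$$

Since $\sum_{j<k}\theta^k_j\Delta r^j=r^k-y^k$, condition (C1) always holds with $M=1$ when $m=1$. For larger $m$ it holds with $M=\sqrt m/\sigma_0$ if the matrix of normalized differences $\Delta r^j/\|\Delta r^j\|$ has full column rank and smallest singular value at least $\sigma_0$. Conditioning requirements of this kind are used in [16, 19].

Either condition can be enforced, for any $M$, by discarding the oldest iterate and repeating Step 2 until it holds. This terminates because both conditions hold when $m_k=0$, and it needs no extra evaluation of $H$.

Suppose that (C1) holds at step $k$ and that $\|r^{j+1}\|\le q\|r^j\|$ for $j<k$, where $q<1$. Then $\|\Delta r^j\|\ge(1-q)\|r^j\|$ for $j<k$. Since the $\alpha_i^k$ are the successive differences of the $\theta^k_i$,
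$$\max\Big\{\sum_{j\in W_k}|\theta_j^k|\|r^j\|,\ \sum_{i\in W_k}|\alpha_i^k|\|r^i\|\Big\}\le M'\|r^k\|,\qquad M'=1+\frac{2M}{1-q}. \tag{2.3}$$

### 2.2 Nonisolated fixed points

**Assumption 2.1.** The point $x^*\in S$ has the following properties.

1. $H$ is $\mathcal C^1$ near $x^*$. We write $A=\nabla H(x^*)$, $T=\ker(I-A)$ and $N=\operatorname{range}(I-A)$.
2. There is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa\|r(x)\|$ for $x$ near $x^*$.
3. The *transversal factor* $\gamma=\max\{\|Av\|:v\in N,\ \|v\|\le1\}$ is less than $1$.

A $\mathcal C^1$ contraction satisfies this assumption with $T=\{0\}$. In general $\gamma<1$ implies $\mathbb R^n=T\oplus N$. Let $P$ be the projection onto $T$ along $N$. Since $Ay=A(y-Py)+Py$,
$$\|Ay\|\le\gamma\|y\|+2\|Py\|,\qquad \operatorname{dist}(Ay,AN)\le\|Py\|. \tag{2.4}$$

We call $S$ *flat* if it coincides with $x^*+T$ near $x^*$. Define
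$$e(x)=r(x)+(I-A)(x-x^*).$$
Then $\nabla e(x^*)=0$ and $Pe=Pr$.

**Lemma 2.2.** *Under Assumption 2.1 the following hold.*

- (i) *$\|Pr(x)\|=o(\|r(x)\|)$ as $x\to x^*$.*
- (ii) *If $S$ is flat, then $\|e(x)\|=o(\|r(x)\|)$ as $x\to x^*$.*
- (iii) *Near $x^*$, the set $S$ is a $\mathcal C^1$ manifold with tangent space $T$ at $x^*$. If $S$ is convex, it is flat.*

*Proof.* Let $s$ be a point of $S$ nearest to $x$. Then $\|e(x)-e(s)\|=o(\|x-s\|)=o(\|r(x)\|)$. We always have $Pe(s)=0$, and $e(s)=0$ if $S$ is flat. This proves (i) and (ii).

By (i), $S$ is locally the zero set of $(I-P)r:\mathbb R^n\to N$. The derivative of this mapping at $x^*$ is $A-I$, which is onto $N$ and has kernel $T$. Hence $S$ is a manifold with tangent space $T$. If $S$ is convex, it lies in $x^*+T$, and it is locally open there because the dimensions agree. ∎

## 3 Local convergence without contraction

For a contraction, a small residual locates the iterate. Under Assumption 2.1 it bounds only the distance to $S$, so the steps $\Delta x^k$ must be estimated separately.

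We do this by following the linear mapping that sends differences of residuals to differences of iterates. This is the multisecant viewpoint of Fang and Saad [9], and the argument is in the spirit of bounded deterioration for quasi-Newton methods [4]. The first lemma shows that this mapping can grow substantially only when the mixed residual drops.

**Lemma 3.1.** *Suppose that $y^j\ne0$ and $\|r^{j+1}\|\le q\|y^j\|$ with $q<1$. Let $v\in V_{j+1}$, $\tilde v\in V_j$ and $b\in\mathbb R$ satisfy $v-br^{j+1}=\tilde v-by^j$. Then*
$$|b|\,\|y^j\|\le\frac{\|v\|}{1-q},\qquad \|\tilde v\|^2\le\frac{\|y^j\|^2-\|y^{j+1}\|^2}{\|y^j\|^2-\|r^{j+1}\|^2}\,\|v\|^2 .$$

*Proof.* Since $\tilde v\perp y^j$, we have $\|\tilde v\|^2+b^2\|y^j\|^2=\|v-br^{j+1}\|^2$. Thus $|b|\|y^j\|\le\|v\|+q|b|\|y^j\|$, which is the first bound.

With $D=\|y^j\|^2-\|r^{j+1}\|^2>0$, the same identity gives
$$\|\tilde v\|^2=\|v\|^2-2b\langle v,r^{j+1}\rangle-b^2D\le\|v\|^2+\langle v,r^{j+1}\rangle^2/D .$$
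Since $v\perp y^{j+1}$, (2.1) gives $\langle v,r^{j+1}\rangle^2\le\|v\|^2(\|r^{j+1}\|^2-\|y^{j+1}\|^2)$. The second bound follows. ∎

For $p\in(0,1]$ and $\gamma\in[0,1)$ define
$$\mu_p(\gamma)=\max_{0\le\rho\le\gamma}\rho^p\sqrt{\frac{1-\rho^2}{1-\gamma^2}}.$$
This function is continuous in $\gamma$ and is at least $\gamma^p$. Elementary maximization gives
$$\mu_1(\gamma)=\begin{cases}\gamma,&\gamma\le1/\sqrt2,\\[2pt] \dfrac1{2\sqrt{1-\gamma^2}},&\gamma\ge1/\sqrt2,\end{cases}\qquad\quad \mu_{1/2}(\gamma)^2\le\frac{2}{3\sqrt3\,(1-\gamma^2)}.$$
Hence $\mu_1(\gamma)<1$ exactly when $\gamma<\sqrt3/2$, and $\mu_{1/2}(\gamma)<1$ when
$$\gamma<\gamma_c:=\Big(1-\frac2{3\sqrt3}\Big)^{1/2}=0.784\ldots$$

**Lemma 3.2 (Step lengths).** *Fix $\gamma\in[0,1)$, $M>0$, $p\in(0,1]$ and $\hat\mu>\mu_p(\gamma)$. There are $\delta,C>0$, independent of $H$, $m$, $n$ and $k$, with the following property. If (C1) holds at steps $0,\dots,k$ and*
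$$\|r^{j+1}\|\le\gamma\|y^j\|+\delta\|r^j\|\qquad(j<k), \tag{3.1}$$
*then*
$$\|\Delta x^k\|\le C\hat\mu^k\|r^0\|^p\|r^k\|^{1-p}. \tag{3.2}$$

*Proof.* We may assume that $r^0,\dots,r^k$ are nonzero. Choose $q\in(\gamma,1)$ and then $\zeta\in(0,1)$ such that, with $M'$ as in (2.3),
$$\nu:=\Big(1+\frac{\zeta M'}{1-q}\Big)\mu_p(q)<\hat\mu .$$
Put $K=(1+2/\zeta+M')/(1-q)^2$. Choose $\epsilon\in(0,1)$ with $K\epsilon^p\le\nu$, and set $\delta=(q-\gamma)\epsilon^2$.

Call an index $j$ *regular* if $\|y^j\|\ge\epsilon^2\|r^j\|$. For $j<k$, (3.1) gives $\|r^{j+1}\|\le q\|y^j\|$ if $j$ is regular, and $\|r^{j+1}\|\le q\epsilon^2\|r^j\|$ otherwise. In both cases $\|r^{j+1}\|\le q\|r^j\|$, so (2.3) holds at steps $0,\dots,k$.

On the vectors $c\in\mathbb R^{W_j}$ with $\sum_ic_i=0$, define the norm
$$|c|_j=\Big\|\sum_ic_ir^i\Big\|+\zeta\epsilon^2\sum_i|c_i|\|r^i\| .$$
Let $\Gamma_j\ge0$ be the least constant with $\|\sum_ic_ix^i\|\le\Gamma_j|c|_j$ for all such $c$. Then $\Gamma_0=0$.

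*A recursion for $\Gamma_j$.* Let $j<k$, and let $c\in\mathbb R^{W_{j+1}}$ have zero sum. Extend $c$ by zero, and put $b=c_{j+1}$ and $\tilde c_i=c_i+b\alpha_i^j$ for $i\in W_j$. Since $W_{j+1}\subseteq W_j\cup\{j+1\}$, the vector $\tilde c$ has zero sum. With $v=\sum c_ir^i$ and $\tilde v=\sum\tilde c_ir^i$ we have
$$v-br^{j+1}=\tilde v-by^j,\qquad \sum_ic_ix^i=\sum_i\tilde c_ix^i+by^j,$$
$$\sum_i|\tilde c_i|\|r^i\|\le\sum_i|c_i|\|r^i\|+M'|b|\|r^j\|.$$

Suppose that $j$ is regular, and put $\rho_j=\|y^{j+1}\|/\|y^j\|\le q$. Lemma 3.1 gives $\epsilon^2|b|\|r^j\|\le|b|\|y^j\|\le|c|_{j+1}/(1-q)$ and
$$|\tilde c|_j\le g_j|c|_{j+1},\qquad g_j:=\Big(1+\frac{\zeta M'}{1-q}\Big)\sqrt{\frac{1-\rho_j^2}{1-q^2}} .$$
Here we used that the square root is at least $1$.

Suppose that $j$ is not regular. Since $|b|\le\sum_{i\le j}|c_i|$ and the residual norms decrease, we have $\zeta\epsilon^2|b|\|r^j\|\le|c|_{j+1}$. Also $\|\tilde v\|\le\|v\|+2\epsilon^2|b|\|r^j\|$. Hence $|b|\|y^j\|\le|c|_{j+1}/\zeta$, and $|\tilde c|_j\le g_j|c|_{j+1}$ with $g_j:=1+2/\zeta+M'$.

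In both cases,
$$\Gamma_{j+1}\le g_j\Gamma_j+K,\qquad g_j\le K. \tag{3.3}$$

*A potential.* Put $u_j=\|y^j\|$ if $j$ is regular and $u_j=\epsilon\|r^j\|$ otherwise. Then $\epsilon^2\|r^j\|\le u_j\le\|r^j\|$. We claim that $g_j(u_{j+1}/u_j)^p\le\nu$. There are three cases.

- If $j$ and $j+1$ are regular, the claim follows from the definition of $\mu_p(q)$.
- If $j$ is not regular, then $u_{j+1}\le\|r^{j+1}\|\le\epsilon u_j$.
- If $j$ is regular and $j+1$ is not, then $u_{j+1}=\epsilon\|r^{j+1}\|\le\epsilon u_j$.

In the last two cases the claim follows from $K\epsilon^p\le\nu$.

Since $q^p\le\nu$, we have $u_j^p\le\|r^j\|^p\le\nu^j\|r^0\|^p$. Multiplying (3.3) by $u_{j+1}^p$ and iterating gives
$$\Gamma_ku_k^p\le Kk\nu^k\|r^0\|^p .$$
Finally, let $c$ be $\alpha^k$ with $1$ subtracted from its last entry. Then $\Delta x^k=\sum c_ix^i+y^k$, and $|c|_k\le(M'+2)\|r^k\|$ by (2.1) and (2.3). Therefore
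$$\|\Delta x^k\|\le\big(1+(M'+2)\Gamma_k\big)\|r^k\|\le\big(1+(M'+2)K\epsilon^{-2p}k\big)\nu^k\|r^0\|^p\|r^k\|^{1-p}.$$
As $\nu<\hat\mu$, this proves (3.2). ∎

With a long memory the restriction on $\hat\mu$ disappears. The reason is an approximate form of the finite termination that occurs for linear problems [19]. Compare also the polynomial certificates of [13].

**Lemma 3.3 (Long memory).** *Fix $\gamma\in[0,1)$, $M>0$, $\hat\mu>0$ and a subspace $E$ of dimension $d\le m$, and use full windows. There are $\delta,C>0$ with the following property. If (C1) holds at steps $0,\dots,k$, (3.1) holds, and $\operatorname{dist}(r^{j+1},E)\le\delta\|r^j\|$ for $j<k$, then (3.2) holds for $p=1/2$ and for $p=1$.*

*Proof.* Fix $q\in(\gamma,1)$ and $\eta\in(0,1)$, and let $\delta\le(q-\gamma)\eta$. The residual norms then decrease by the factor $q$. We claim that, for small $\delta$,
$$\|r^{j+d+2}\|\le\eta\|r^j\|\qquad\text{whenever } j+d+2\le k .$$

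Suppose not. Scale so that $\|r^j\|=1$, and put $J=\{j+1,\dots,j+d+1\}$. For $l\in J$ we have $\eta<\|r^{l+1}\|\le\gamma\|y^l\|+(q-\gamma)\eta$. Hence $\|y^l\|\ge\eta$ and $\|r^{l+1}\|\le q\|y^l\|$.

For $i\in J$ put $w^i=r^i-r^{i+1}$, except that $w^i=r^i$ for $i=\max J$. By (2.1) and $d\le m$, the entries $\langle y^l,w^i\rangle$ with $i<l$ vanish. The matrix $(\langle y^l,w^i\rangle)_{l,i\in J}$ is therefore triangular. Its diagonal entries are at least $(1-q)\eta^2$, and all its entries are at most $2$ in modulus. Projecting the $d+1$ vectors $w^i$ onto $E$ changes each entry by at most $2\delta$ and makes the matrix singular. This is impossible for small $\delta$, which proves the claim.

By (2.2) and (2.3), the ratios $s_j=\|\Delta x^j\|/\|r^j\|$ satisfy $s_0=1$ and $s_j\le1+M'\max_{i<j}s_i$. Thus $s_k\le(1+M')^k$, and
$$\|\Delta x^k\|\le(1+M')^k\,\eta^{\lfloor k/(d+2)\rfloor/2}\,\|r^0\|^{1/2}\|r^k\|^{1/2}.$$
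A small enough $\eta$ gives the case $p=1/2$. The case $p=1$ follows from $\|r^k\|\le\|r^0\|$. ∎

We can now prove the main result.

**Theorem 3.4.** *Let Assumption 2.1 hold, and fix $m\ge1$ and $M>0$. Consider one of the following cases.*

- (i) *$S$ is flat, $\gamma<\sqrt3/2$, and the run satisfies (C1). Put $\mu=\mu_1(\gamma)$.*
- (ii) *$\nabla H$ is Lipschitz near $x^*$, $\gamma<\gamma_c$, and the run satisfies (C1). Put $\mu=\mu_1(\gamma)$.*
- (iii) *$S$ is flat or $\nabla H$ is Lipschitz near $x^*$, $m\ge\dim AN$, and the run has full windows and satisfies (C1). Put $\mu=0$.*
- (iv) *The run satisfies (C2). Put $\mu=\gamma$.*

*For all $\hat\gamma\in(\gamma,1)$ and $\hat\mu\in(\mu,1)$ there are a neighborhood $U$ of $x^*$ and a constant $C$ such that every such run of Algorithm 1 with $x^0\in U$ converges to a point $\bar x\in S$, and*
$$\|r^k\|\le\hat\gamma^k\|r^0\|,\qquad\|x^k-\bar x\|\le C\hat\mu^k\|r^0\|\qquad(k\ge0). \tag{3.4}$$

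*Proof.* Write $e^j=e(x^j)$. The definition of $e$ and (2.2) give
$$r^{k+1}-Ay^k=e^{k+1}-\sum_{i\in W_k}\alpha_i^ke^i=\sum_{j\in W_k}\theta_j^k\Delta e^j. \tag{3.5}$$
Below, $o(1)$ denotes a quantity that tends to zero as $x^0\to x^*$, uniformly in $k$ and in the run.

*Cases (i)–(iii).* We prove by induction that
$$\|r^{j+1}-Ay^j\|+2\|Py^j\|\le\delta\|r^j\| \tag{3.6}$$
for all $j$, where $\delta\in(0,\hat\gamma-\gamma]$ is chosen as follows.

By (2.4), inequality (3.6) implies (3.1) and $\operatorname{dist}(r^{j+1},AN)\le\delta\|r^j\|$. Apply Lemma 3.2 with $p=1$ in case (i), Lemma 3.2 with both $p=1$ and $p=1/2$ in case (ii), and Lemma 3.3 with $E=AN$ in case (iii). We obtain $\delta$ and $C_0$ such that (3.6) for all $j<k$ implies
$$\|\Delta x^j\|\le C_0\hat\mu^j\|r^0\|\qquad(j\le k), \tag{3.7}$$
and in cases (ii) and (iii) also
$$\|\Delta x^j\|^2\le C_0^2\|r^0\|\|r^j\|\qquad(j\le k). \tag{3.8}$$

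Assume (3.6) for $j<k$. Then (2.3) holds with $q=\hat\gamma$. By (3.7), the points $x^0,\dots,x^{k+1}$ lie within $o(1)$ of $x^*$. Lemma 2.2(i) and (2.3) give $\|Py^k\|=o(1)\|r^k\|$.

If $S$ is flat, then Lemma 2.2(ii), (2.3) and (3.5) give
$$\|r^{k+1}-Ay^k\|\le o(1)\big(\|r^{k+1}\|+M'\|r^k\|\big).$$
Since $\|Ay^k\|\le\|A\|\|r^k\|$, the left side is $o(1)\|r^k\|$.

Otherwise $\nabla e$ has a Lipschitz constant $L$ near $x^*$, and (3.8) holds. For $j\in W_k$, the segment $[x^j,x^{j+1}]$ lies within $(m+1)C_0(\|r^0\|\|r^j\|)^{1/2}$ of $x^k$. Hence
$$\|\Delta e^j-\nabla e(x^k)\Delta x^j\|\le L(m+1)C_0^2\|r^0\|\|r^j\|.$$
Multiply by $|\theta_j^k|$ and sum. By (2.2), (2.3) and (3.5),
$$\|r^{k+1}-Ay^k\|\le\|\nabla e(x^k)y^k\|+L(m+1)C_0^2M'\|r^0\|\|r^k\|=o(1)\|r^k\|.$$

So (3.6) holds at $k$ once $U$ is small enough, independently of $k$. Now (3.1) gives the residual bound in (3.4), and summing (3.7) gives the other bound. The limit lies in $S$ by continuity.

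*Case (iv).* This case follows the induction of [18]. Replacing both rates by their minimum, we may assume $\hat\mu=\hat\gamma$. Suppose that $\|r^j\|\le\hat\gamma^j\|r^0\|$ for $j\le k$. By (C2) and (2.2),
$$\|\Delta x^k\|\le\sum_{j\in W_k}|\theta_j^k|\|\Delta x^j\|\le(1+2M\hat\gamma^{-m})\hat\gamma^k\|r^0\|.$$
The same bound holds at earlier steps, so $x^0,\dots,x^{k+1}$ lie within $o(1)$ of $x^*$. Hence $\|\Delta e^j\|=o(1)\|\Delta x^j\|$ for $j\le k$.

By (3.5) and Lemma 2.2(i), both $r^{k+1}-Ay^k$ and $Py^k=Pr^k-\sum_{j<k}\theta_j^kP\Delta e^j$ have norm $o(1)\hat\gamma^k\|r^0\|$. Then (2.4) gives $\|r^{k+1}\|\le(\gamma+o(1))\hat\gamma^k\|r^0\|$, which closes the induction. Summing the steps proves (3.4). ∎

**Remark 3.5.** Case (iv) contains the convergence theorem of [15]. Suppose that $H$ is $\mathcal C^1$ and a contraction with constant $c<1$ on a ball around $x^*$, and that $\sum_i|\alpha_i^k|\le M_\alpha$. Then $\gamma\le c$, $|\theta_j^k|\le M_\alpha$, and $\|\Delta x^j\|\le\|\Delta r^j\|/(1-c)$ inside the ball. So (C2) holds at step $k$ with $M=2mM_\alpha/(1-c)$ whenever $x^0,\dots,x^k$ lie in the ball, which is all that the induction uses. The error bound of [15] then follows from (3.4) and $(1-c)\|x-x^*\|\le\|r(x)\|\le(1+c)\|x-x^*\|$.

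## 4 Anderson-accelerated proximal algorithms and DRS

Let $F=f+g$, where $f$ is convex and $\mathcal C^2$ with $L_f$-Lipschitz gradient, and $g$ is proper, closed and convex. Let $X^*$ be the set of minimizers, and write $x^+=\operatorname{prox}_{\beta g}(x-\beta\nabla f(x))$. We consider three mappings.

- PGA: $H(x)=x^+$, with $0<\beta<2/L_f$.
- PPA: the case $f=0$ of PGA, with any $\beta>0$.
- DRS: $H(z)=z+\omega(\operatorname{prox}_{\beta g}(2x-z)-x)$, where $x=\operatorname{prox}_{\beta f}(z)$, $\beta>0$ and $\omega\in(0,2)$.

Each of them is averaged, that is, a strict convex combination of the identity and a nonexpansive mapping. In particular its fixed-point set is convex [2].

We use the following identification result; see [6] and [7, Theorem 3.1], applied to $g-\langle\bar v,\cdot\rangle$. If the convex function $g$ admits a $\mathcal C^2$-active manifold $\mathcal M$ at $\bar x$ and $\bar v\in\operatorname{rint}\partial g(\bar x)$, then near $\bar x+\beta\bar v$ the mapping $\operatorname{prox}_{\beta g}$ is $\mathcal C^1$ and takes values in $\mathcal M$.

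**Theorem 4.1.** *Let $x^*\in X^*$. Suppose that $g$ admits a $\mathcal C^2$-active manifold $\mathcal M$ at $x^*$, that $0\in\operatorname{rint}\partial F(x^*)$, and that for some $\sigma>0$*
$$F(x)\ge F(x^*)+\tfrac\sigma2\operatorname{dist}(x,X^*)^2\qquad\text{for $x$ near $x^*$.}$$

- (i) *Assumption 2.1 holds with a flat fixed-point set, at $x^*$ for PPA and PGA and at $x^*+\beta\nabla f(x^*)$ for DRS. Hence Theorem 3.4(iv) applies, and Theorem 3.4(i) applies if $\gamma<\sqrt3/2$.*
- (ii) *For PPA and PGA, Theorem 3.4(iii) applies if $m\ge\dim\mathcal M-\dim X^*$.*
- (iii) *For PPA, $\gamma\le1/(1+\beta\sigma)$. Hence Theorem 3.4(i) applies for every memory if $\beta\sigma>2/\sqrt3-1$.*

*Proof.* (i) The identification result shows that $H$ is $\mathcal C^1$ near the stated point.

For the error bound we use a standard argument; compare [8]. The vector
$$w=(x-x^+)/\beta+\nabla f(x^+)-\nabla f(x)$$
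belongs to $\partial F(x^+)$. For $x$ near $x^*$, convexity and growth give $\frac\sigma2\operatorname{dist}(x^+,X^*)^2\le\|w\|\operatorname{dist}(x^+,X^*)$. Hence
$$\operatorname{dist}(x,X^*)\le\big(1+2(\beta^{-1}+L_f)/\sigma\big)\|x^+-x\| .$$
This settles PPA and PGA. For DRS we have $z=x+\beta\nabla f(x)$, $r(z)=\omega(x^+-x)$ and $S=(I+\beta\nabla f)X^*$. The bound transfers because $I+\beta\nabla f$ is Lipschitz.

The Jacobian $A$ is averaged. Thus $\|A\|\le1$, which implies $N=T^\perp$, and $\|Av\|<\|v\|$ for $v\notin T$. So $\gamma<1$. Flatness follows from Lemma 2.2(iii).

(ii) Since $H$ takes values in $\mathcal M$ near $x^*$, we have $\operatorname{rank}A\le\dim\mathcal M$. Also $\operatorname{range}A=T\oplus AN$ and $\dim T=\dim X^*$.

(iii) Let $F_\beta$ be the Moreau envelope of $F$, so that $A=I-\beta\nabla^2F_\beta(x^*)\succeq0$. Near $x^*$, the growth condition gives
$$F_\beta(x)\ge F(x^*)+\frac{\sigma}{2(1+\beta\sigma)}\operatorname{dist}(x,X^*)^2 .$$
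For $v\in T^\perp$ we have $\operatorname{dist}(x^*+v,X^*)=\|v\|$. Hence $0\preceq A\preceq(1+\beta\sigma)^{-1}I$ on $T^\perp$. ∎

**Remark 4.2.** Under the hypotheses of [15], the proximal linear, proximal coordinate descent and weakly convex DRS mappings are locally $\mathcal C^2$. Theorem 3.4 therefore applies to them as well, with contraction replaced by parts 2 and 3 of Assumption 2.1.

## 5 Anderson-accelerated DRS above the threshold

We now show that $\sqrt3/2$ is the best constant in Theorem 3.4(i). Throughout this section $m=1$ and the windows are full, so (C1) holds automatically. We write $y^k=r^k+\tau_k(r^k-r^{k-1})$, with $\tau_0=0$.

Fix $\gamma\in(\sqrt3/2,1)$. There is $a\in(5/6,1)$ such that
$$\lambda=a+\mathrm ib,\qquad b=\sqrt2(1-a),$$
has modulus $\gamma$. Our example is a perturbation of $(w,t)\mapsto(\lambda w,t)$ on $\mathbb C\times\mathbb R$. For this linear mapping each increment of $t$ is $\tau_k$ times the previous one. We therefore look for runs in which the products of the $\tau_k$ grow.

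### 5.1 The transversal dynamics

An *$\varepsilon$-run* is a run $(w_k)$ in $\mathbb C=\mathbb R^2$ in which the mapping takes the value $\lambda w_k+c_k$ at $w_k$. We require $|c_k|\le\varepsilon|w_k|$, and only finitely many of the *controls* $c_k$ may be nonzero. A nonzero complex multiple of an $\varepsilon$-run is again one. The residuals $r_k=(\lambda-1)w_k+c_k$ satisfy
$$r_{k+1}=\lambda y_k+h_k,\qquad h_k=c_{k+1}-(1+\tau_k)c_k+\tau_kc_{k-1}. \tag{5.1}$$
Fix $q\in(\gamma,1)$. We have $|c_k|=O(\varepsilon)|r_k|$ and $|r_k|=(|1-\lambda|+O(\varepsilon))|w_k|$. So (5.1), (2.3) and induction show that, for all small $\varepsilon$,
$$|r_{k+1}|\le q|r_k|,\qquad|w_{k+1}|\le q|w_k|. \tag{5.2}$$

If $y_k\neq0$, then (2.1) allows us to write $r_k=(1+\mathrm i\xi_k)y_k$ with $\xi_k$ real. Note that $\xi_0=0$. If $\zeta=r_{k+1}/r_k$ is not real, then $y_{k+1}\ne0$, and $y_{k+1}\perp r_{k+1}-r_k$ gives
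$$\xi_{k+1}=X(\zeta):=\frac{\operatorname{Re}(1-1/\zeta)}{\operatorname{Im}(1-1/\zeta)} .$$
The function $X$ is smooth and has nonzero gradient on $\mathbb C\setminus\mathbb R$.

Call step $k$ *free* if $h_k=0$. Consider a free step with $\xi=\xi_k\ne b/a$. Then $\zeta=\lambda/(1+\mathrm i\xi)$ is not real. Put $\xi'=\xi_{k+1}$, and use (2.1) to write $r_k=(1+\mathrm is)y_{k+1}$ with $s$ real. Then $(1+\mathrm i\xi)(1+\mathrm i\xi')=\lambda(1+\mathrm is)$, that is,
$$\xi+\xi'=b+as,\qquad\xi\xi'=1-a+bs. \tag{5.3}$$
Eliminating $s$ gives $(a\xi-b)(a\xi'-b)=(1-a)\gamma^2$. So $\xi'=\Phi(\xi)$ for a smooth involution $\Phi$ of $\mathbb R\setminus\{b/a\}$, and $s=s(\xi)$ is constant along free steps.

Moreover $\tau_{k+1}=\xi'/(s-\xi')$, and $(s-\xi)(s-\xi')=(1-a)(1+s^2)$ by (5.3). Two free steps therefore give
$$\tau_{k+1}\tau_{k+2}=\frac{1+\sqrt2s}{1+s^2},\qquad r_{k+2}=\Lambda r_k,\qquad\Lambda=\frac{\lambda}{1+\mathrm is}. \tag{5.4}$$
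The product exceeds $1$ on the open, $\Phi$-invariant set
$$\Omega=\{\xi\ne b/a:0<s(\xi)<\sqrt2\}.$$
This set is nonempty. Indeed, the discriminant $(b+as)^2-4(1-a+bs)$ of (5.3) equals $12a-10>0$ at $s=\sqrt2$, so it is positive for slightly smaller $s$.

The starting value $\xi_0=0$ is not in $\Omega$. The next lemma reaches $\Omega$ with arbitrarily small controls.

**Lemma 5.1.** *For every small $\varepsilon>0$ there is an $\varepsilon$-run with $\xi_k\in\Omega$ for all large $k$.*

*Proof.* Call $\xi\ne b/a$ *attainable* if some $\varepsilon$-run has an index $k$ with $y_k\ne0$, $\xi_k=\xi$, and $c_j=0$ for $j\ge k-1$. It suffices to find an attainable point of $\Omega$. When continuing such a run we scale it so that $y_k=1$.

*Step 1: every $\xi<b/a$ is attainable.* Insert two controls $c_{k+1},c_{k+2}$. Then $\xi_{k+4}$ is a smooth function of $(\xi_k,c_{k+1},c_{k+2})$ for small controls, and it equals $\xi_k$ when they vanish. We show that its derivative with respect to the controls is nonzero there.

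Linearize the recursion $\xi_{l+1}=X(\lambda/(1+\mathrm i\xi_l)+h_l/r_l)$ at zero controls. This gives
$$d\xi_{k+4}=\operatorname{Re}\sum_{l=k}^{k+3}p_l\,dh_l$$
with nonzero $p_l\in\mathbb C$. The free sequence $\xi_l$ has period two and $\Phi'(\xi_l)\Phi'(\xi_{l+1})=1$. Hence $p_lr_l$ has period two, and so $p_{l+2}=p_l/\Lambda$.

By (5.1), the coefficient of $dc_j$ is $p_{j-1}-(1+\tau_j)p_j+\tau_{j+1}p_{j+1}$. Suppose that it vanishes for both $j=k+1$ and $j=k+2$. With $\tau=\tau_{k+1}=\tau_{k+3}$ and $\tau'=\tau_{k+2}$, this means
$$(1+\tau'/\Lambda)p_k=(1+\tau)p_{k+1},\qquad(1+\tau/\Lambda)p_{k+1}=(1+\tau')p_k/\Lambda .$$
Multiplying the two equations gives $(\Lambda-1)(\Lambda-\tau\tau')=0$. Since $|\Lambda|<1$, (5.4) yields $\lambda(1-\mathrm is)=1+\sqrt2s$. The imaginary part forces $s=b/a>0$. The real part then reads $a+bs=1+\sqrt2s$, which is false because $a<1$ and $b<\sqrt2$.

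By the implicit function theorem, each point of $\mathbb R\setminus\{b/a\}$ has a neighborhood in which admissible controls move any value of $\xi$ to any other. So the attainable points form an open and closed subset of $(-\infty,b/a)$. This subset contains $0$, which proves Step 1.

*Step 2: passing to $\Omega$.* Fix $\xi^\circ\in\Omega$. Start from $\xi_k=\xi$ slightly below $b/a$, and insert one control $c=c_{k+1}$. By (5.1),
$$r_k=1+\mathrm i\xi,\qquad r_{k+1}=\lambda+c,\qquad r_{k+2}=\lambda y_{k+1}-(1+\tau_{k+1})c .$$
The last expression is smooth in $(\xi,c)$ near $(b/a,0)$. At that point $r_{k+1}=ar_k$, $1+\tau_{k+1}=1/(1-a)$, and $y_{k+1}=r_{k+2}=0$.

Let $\Pi$ be the orthogonal projection onto $\mathrm i\lambda\mathbb R$. Differentiating $y_{k+1}=r_{k+1}+\tau_{k+1}(r_{k+1}-r_k)$ and the relation $y_{k+1}\perp r_{k+1}-r_k$ at $(b/a,0)$ gives $\partial_cy_{k+1}=\Pi/(1-a)$. So $\partial_cr_{k+2}=(\lambda\Pi-I)/(1-a)$, which is invertible because $|\lambda|<1$.

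For small $\eta>0$ we can therefore choose $c$ so that $r_{k+2}=\eta\lambda/(\xi^\circ+\mathrm i)$, with $c\to0$ as $(\xi,\eta)\to(b/a,0)$. The control is admissible near this limit, since $w_{k+1}=\lambda/(\lambda-1)$ is fixed.

In the limit, $\xi_{k+2}=X(r_{k+2}/r_{k+1})\to\xi^\circ$. Also $\tau_{k+2}=O(|r_{k+2}|)$ by (C1), so
$$\frac{r_{k+3}}{r_{k+2}}=\frac\lambda{1+\mathrm i\xi_{k+2}}+\frac{\tau_{k+2}\,c}{r_{k+2}}\longrightarrow\frac{\lambda}{1+\mathrm i\xi^\circ}.$$
Hence $\xi_{k+3}\to\Phi(\xi^\circ)\in\Omega$. As $\Omega$ is open, it contains an attainable point. ∎

### 5.2 A convex counterexample

**Theorem 5.2.** *For every $\gamma\in(\sqrt3/2,1)$ there are a convex quadratic $f$ and a convex $\mathcal C^2$ function $g$ on $\mathbb R^3$ with the following properties.*

- (i) *The hypotheses of Theorem 4.1 hold at $x^*=0$. The DRS mapping with $\beta=\omega=1$ has transversal factor $\gamma$ at its fixed point $0$.*
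- (ii) *There are starting points arbitrarily close to $0$ from which Algorithm 1, with $m=1$ and full windows, leaves the closed unit ball.*
- (iii) *Before the exit, the residual norms of these runs decrease by a common factor less than $1$, and their weights are uniformly bounded.*

*In particular, (3.4) fails in every neighborhood of $0$.*

*Proof. Step 1: the functions.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put $\varsigma=|2\lambda-1|^{1/2}$. Then $0<\varsigma<1$, because $\varsigma^4=1-4(1-a)(3a-2)$ and $b\ne0$. The linear mappings
$$R_1(w,t)=(\varsigma\bar w,t),\qquad R_2(w,t)=((2\lambda-1)\bar w/\varsigma,\,t)$$
are symmetric, with eigenvalues $\varsigma,-\varsigma,1$.

Let $f$ be the quadratic form with Hessian $(I-R_1)(I+R_1)^{-1}$, so that $2\operatorname{prox}_f-I=R_1$. It is positive definite in $w$ and independent of $t$.

We will construct $\Psi=\sum_{l\ge1}\Psi_l$ with two properties.

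- Each $\Psi_l$ vanishes on a cylinder $\{|w|\le\varrho_l,\ |t|\le1\}$ with $\varrho_l>0$.
- Each $\Psi_l$ is the sum of a smooth function of $w$ and a smooth convex function of $(w,t)$. Both summands have gradient and Hessian bounded by $2^{-l}(1-\varsigma)/8$.

Then $G(z)=\frac14\langle z,(I-R_2)z\rangle+\Psi(z)$ is $\mathcal C^2$ and satisfies $0\preceq\nabla^2G\preceq\frac{3+\varsigma}4I$. With $*$ denoting the convex conjugate, the function
$$g=\big(\tfrac12\|\cdot\|^2-G\big)^*-\tfrac12\|\cdot\|^2$$
is convex and $\mathcal C^2$, and $\operatorname{prox}_g=I-\nabla G$. The DRS mapping is
$$H(w,t)=(\lambda w,t)-\nabla\Psi(\varsigma\bar w,t).$$

On the segment $\{0\}\times[-1,1]$ we have $\nabla\Psi=0$ and $\nabla^2\Psi=0$. So the segment minimizes both $f$ and $g$, and $\nabla H(0)$ is the mapping $(w,t)\mapsto(\lambda w,t)$. Quadratic growth near $0$ follows from $F\ge f+\min g$. The remaining hypotheses hold with $\mathcal M=\mathbb R^3$. This proves (i).

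*Step 2: one escaping run.* Suppose that $\Psi_1,\dots,\Psi_{l-1}$ have been chosen, and for now omit all terms after $\Psi_l$. Take a run from Lemma 5.1. Scale it so that $|w_0|\le1/(2l)$ and the earlier terms vanish on $\{|w|\le2|w_0|,\ |t|\le1\}$.

Put $v_k=\varsigma\bar w_k$. Let $\varphi$ be a smooth function that equals $1$ near $0$ and vanishes on $[(1-q)/3,\infty)$. The first summand of $\Psi_l$ is the finite sum
$$-\sum_k\operatorname{Re}\big(\bar c_k(w-v_k)\big)\,\varphi\big(|w-v_k|/|v_k|\big).$$
By (5.2), the discs $|w-v_k|\le(1-q)|v_k|/3$ lie in disjoint annuli around $0$. So the gradient and Hessian of this sum are $O(\varepsilon)$. With this summand alone, $(w_k,0)$ is a run of Algorithm 1.

Let $J\ge1$ be the least index such that $\tau_k\ne0$ for all $k\ge J$. It exists by (5.4), and $\tau_{J-1}=0$. Fix $K\ge J+3$ with $\xi_K\in\Omega$ and $c_k=0$ for $k\ge K-2$.

Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi',\chi''$ bounded. Let $\vartheta$ be the midpoint of the interval $[(1+|v_{J+1}|^2)^{1/2},(1+|v_J|^2)^{1/2}]$, and let $\ell$ be a quarter of its length. The second summand of $\Psi_l$ is the convex function
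$$\eta\,\chi\big(\sqrt{1+|w|^2}+\ell t-\vartheta\big),\qquad\eta>0 .$$
Its gradient and Hessian are $O(\eta)$. Both summands vanish for $|w|\le|v_{K-2}|$ and $|t|\le1$. Hence $H(w,t)=(\lambda w,t)$ on
$$Z=\{|w|\le|w_{K-2}|,\ |t|\le1\}.$$

Let $(z^k)$ be the run from $(w_0,0)$ with both summands present. Consecutive residuals of the $\varepsilon$-run are distinct. So, as $\eta\to0$, the iterates and weights up to index $K$ converge to those of the $\varepsilon$-run.

Let $t^k$, $d_k$ and $\phi_k$ be the $t$-components of $z^k$, $H(z^k)-H(z^{k-1})$ and $r(z^k)$. The update formula gives
$$d_1=\phi_1,\qquad d_{k+1}=\tau_kd_k+\phi_{k+1}.$$
For $k\le K$, the ratio $\phi_k/\eta$ tends to $\hat\phi_k=-\ell\chi'((1+|v_k|^2)^{1/2}-\vartheta)$. This limit is nonzero for $k=J$ and zero for $k>J$. The limiting weights have $\tau_{J-1}=0$, which removes the contributions with $k<J$. Thus
$$\lim_{\eta\to0}d_K/\eta=\hat\phi_J\,\tau_J\cdots\tau_{K-1}\ne0 .$$

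For small $\eta$ we therefore have $z^{K-1},z^K\in Z$, $\xi_K\in\Omega$ and $\tau_Kd_K\ne0$. From then on, while the iterates stay in $Z$, their $w$-components make free steps and decrease in modulus, and
$$t^{k+1}-t^k=d_{k+1}=\tau_kd_k .$$
By (5.4) these increments grow geometrically. Hence $|t^k|>1$ for some $k$.

Fix $q'\in(q,1)$. For small $\eta$, each residual norm before that time is strictly less than $q'$ times the previous one.

*Step 3: all the runs together.* The conclusions of Step 2 are finitely many strict inequalities along a finite run whose consecutive residuals are distinct. They therefore persist under uniformly small changes of $H$.

The gradient and Hessian of each summand of $\Psi_l$ can be made as small as we wish, by choosing first $\varepsilon$ and then $\eta$. Choose them recursively so that the bounds of Step 1 hold and each tail $\sum_{j>l}\nabla\Psi_j$ is within the tolerance of the $l$th run. Then every run escapes for the final mapping, which proves (ii).

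The residual decrease persists too. By (C1) it gives $|\tau_k|\le q'/(1-q')$ before the exit, which proves (iii). ∎

## 6 Conclusions

The local theory of Anderson acceleration for nonsmooth problems extends from isolated solutions to manifolds of solutions. For convex problems with a nondegenerate active manifold, quadratic growth takes the place of contraction. Under (C1), the iterates converge R-linearly for every memory when $\gamma<\sqrt3/2$, and no larger constant has this property. A long enough memory or condition (C2) gives convergence for all $\gamma<1$.

Some questions are not settled here. The counterexample has memory one and a $\mathcal C^1$ iteration mapping, so a larger threshold may hold for smoother mappings or for full windows of a fixed length $m\ge2$. We do not know whether $\gamma_c$ is optimal for curved solution sets. Finally, for $m\ge2$, cases (i)–(iii) of Theorem 3.4 use (C1) in place of bounded weights, and we make no claim for them under bounded weights alone.
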